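\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\calclayout
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\newtheorem{definition}[theo]{Definition}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bP}{\mathbf P}
\newcommand{\ve}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\dz}[1]{\|#1\|_{\bZ}}
\DeclareMathOperator{\Id}{Id}

\title[The Chow-Rashevski\u\i\ Theorem with a fixed time step]{The Chow-Rashevski\u\i\ Theorem\\ with a fixed time step}
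\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_1,\dots,X_p$ be smooth vector fields on a closed connected manifold, whose flows join any two points. Assume that no non-zero closed $1$-form takes a constant value on each $X_i$. We prove that, for every sufficiently small $h>0$, the group generated by the $p$ time-$h$ maps has only dense orbits and is ergodic for the Lebesgue measure. The same is true if these maps are perturbed in $\cC^{1,\alpha}$-norm by a small multiple of $h$, and for this stable conclusion the assumption is also necessary. The assumption holds if the Lie brackets of length at least two span one tangent space, and it is automatic if the manifold does not fibre over the circle. The proof also shows that, for any $\gamma>0$ and for $h$ small in terms of $\gamma$, accuracy $\ve$ is reached in $O(h^{-1}\ve^{-\gamma})$ steps.
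\end{abstract}
\maketitle

\section{Introduction}

By the Chow-Rashevski\u\i\ Theorem \cite{Ch,Ra}, bracket generating vector fields $X_1,\dots,X_p$ on a connected manifold $\cM$ steer any point to any other by a composition of flows $\Phi^{X_{i_n}}_{t_n}\circ\dots\circ\Phi^{X_{i_1}}_{t_1}$. In the proof by Giannotti, Spiro and Zoppello \cite{GSZ}, commutators of flows are used to build a map of the times $t_j$ to which the Inverse Function Theorem applies. Those authors are motivated by compositions of flows that are subject to constraints, and they look for conclusions that survive deformations of the vector fields.

In this paper we impose a constraint which leaves no continuous parameter at all: {\it every time $t_j$ is equal to $\pm h$, for a number $h>0$ fixed in advance}. This is the situation of a controller with a clock and finitely many commands, or of a numerical integrator with constant step. The reachable set is now countable, so the most one can ask is that it is dense. By rounding the times $t_j$ one sees that it becomes finer and finer as $h\to0$ (see \cite{Pa} for a recent use of approximate reachability of this kind). This says nothing about density for a given $h$, which may indeed fail. For the contact fields $X_1=\partial_1$, $X_2=\partial_2+x^1\partial_3$ of $\bR^3$, the reachable set of the origin is the lattice $h\bZ\times h\bZ\times h^2\bZ$. Note that here the closed form $dx^1$ takes a constant value on each of the two fields.

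Our main result, Theorem \ref{main}, shows that such forms are the only obstruction: {\it Let $\cM$ be closed and let the flows of $X_1,\dots,X_p$ join any two of its points. If no non-zero closed $1$-form is constant on each $X_i$, then for all sufficiently small $h$ the maps $\Phi_h^{X_i}$ generate a group whose orbits are all dense and which is ergodic for the Lebesgue measure. The conclusion persists under $\cC^{1,\alpha}$ perturbations that are small compared with $h$, and in this stable form it is equivalent to the hypothesis.} In particular, on a closed manifold which does not fibre over the circle, for instance a simply connected one, the classical bracket generating condition is enough.

To our knowledge, density with a fixed step was known only in the presence of additional structure. In Control Theory, the Lie algebraic criteria for sampled systems need a continuum of control values \cite{JS}. For finitely many values, Bicchi, Marigo and Piccoli \cite{BMP} studied when the reachable sets are dense or discrete, chiefly for linear and chained systems. For elements close to the identity in a semisimple Lie group, density goes back to Kuranishi \cite{Ku} (see \cite{BG} for perfect groups), and the Solovay-Kitaev Theorem \cite{DN} makes it effective. Theorem \ref{main} can be read as a version of Kuranishi's theorem in which the Lie algebra generated by the $X_i$ may have infinite dimension.

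For groups of diffeomorphisms there are results in real or complex dimension one, by Duminy (see \cite{Nv}), Ghys \cite{Gh} and Nakai \cite{Na}. In higher dimension the methods we know use some contraction or expansion. This is so for the holomorphic pseudogroups of Loray and Rebelo \cite{LR}, for the robustly minimal or ergodic actions of \cite{HN,BFMS,FNR}, and for the ergodicity theorem of DeWitt, Dolgopyat and Zhang \cite{DDZ}, which extends to all spheres of dimension at least two the stable ergodicity result of Dolgopyat and Krikorian \cite{DK}. We assume nothing on the growth of derivatives, and we need neither analyticity nor an invariant volume.

As in the Solovay-Kitaev Theorem, our proof improves the accuracy of a net of compositions step by step. The usual way to do so is to take commutators of smaller and smaller elements. In a group of diffeomorphisms this loses a derivative at each step, and nothing prevents the commutators from degenerating. We argue by duality instead. If the net cannot be refined, a quantitative form of Kronecker's approximation theorem gives a function on a small ball which all the relevant compositions preserve, up to additive constants and small errors. Its increments spread to an almost closed, almost invariant discrete $1$-form on a ball of unit size. A discrete Stokes formula shows that such a form nearly annihilates the commutators of unit size, and this contradicts the hypothesis. In this way only finitely many commutators are ever required to be non-degenerate.

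The paper is organised as follows. In \S\ref{prelim} we introduce discretisations and some bookkeeping for long compositions. In \S\ref{statements} we discuss the hypothesis and state Theorem \ref{main}, together with its local counterpart, Theorem \ref{local}. The latter is proved in \S\ref{prooflocal} and the former in \S\ref{proofmain}. In \S\ref{corollaries} we derive consequences on the number of steps, on compositions with positive times only and on homogeneous spaces, and we give an example.

\section{Discretisations and words}\label{prelim}

\subsection{Systems and their discretisations}
Unless otherwise stated, $\cM$ is a closed (compact, without boundary) connected $\cC^\infty$ manifold of dimension $N\ge1$, with an auxiliary Riemannian metric. A {\it system} is a tuple $(X_1,\dots,X_p)$ of $\cC^\infty$ vector fields. We denote by $\cG$ the group generated by all the diffeomorphisms $\Phi_t^{X_i}$, $t\in\bR$, and we call the system {\it transitive} if $\cG$ acts transitively. Bracket generating systems are transitive. By Sussmann's Orbit Theorem \cite{Su}, for a transitive system the vector fields of the family
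$$\cY:=\{\,g_*X_i\ :\ g\in\cG,\ 1\le i\le p\,\}$$
span every tangent space. Their flows belong to $\cG$.

We fix once and for all $\alpha\in(0,1]$. The $\cC^{1,\alpha}$-distance between maps of $\cM$ is measured by means of a finite atlas and an embedding into a Euclidean space.

\begin{definition}
Let $h>0$ and $\delta\ge0$. An {\it $(h,\delta)$-discretisation} of the system is a tuple of $\cC^{1,\alpha}$ diffeomorphisms $(f_1,\dots,f_p)$ of the form
$$f_i=\Phi_h^{X_i}\circ\psi_i\qquad\text{with}\qquad\|\psi_i-\Id\|_{\cC^{1,\alpha}}\le\delta h\ .$$
\end{definition}

The time-$h$ maps form an $(h,0)$-discretisation. For $h\le1$, the time-$h$ maps of a nearby system $(X_i')$ form an $(h,\delta)$-discretisation with $\delta=O(\max_i\|X'_i-X_i\|_{\cC^2})$, because $\Phi^{X_i}_{-t}\circ\Phi^{X'_i}_t$ is the flow of the time dependent field $(\Phi^{X_i}_{-t})_*(X_i'-X_i)$. For small $h$, the Euler scheme $f_i(x)=\exp_x(hX_i|_x)$ is an $(h,O(h))$-discretisation.

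A tuple of $\cC^1$ diffeomorphisms is {\it minimal} if all orbits of the group it generates are dense. It is {\it ergodic} if every measurable set which is invariant under this group has zero or full Lebesgue measure. The measure itself need not be invariant.

\subsection{Words and their types}
We denote by $B(x,r)$ the closed ball of $\bR^N$ with centre $x$ and radius $r$, and we set $B_r:=B(0,r)$. Matrices carry the operator norm. Let $\cF$ be a set of $\cC^1$ diffeomorphisms between open subsets of $\bR^N$. A {\it word of length $n$} is a composition of $n$ elements of $\cF$ or inverses of such elements, defined wherever it makes sense. The identity is the word of length $0$. We often omit the symbol $\circ$.

\begin{definition}
Let $\theta>0$ and $L\ge1$. A word $g$ is {\it of type $(\theta,L)$ at $x$} if it has length at most $L$, is defined on $B(x,1/L)$ and satisfies
$$|Dg(x)-I|\le\theta\ ,\qquad|Dg(y)-Dg(z)|\le(L|y-z|)^\alpha\quad\text{for }y,z\in B(x,1/L)\ .$$
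If $x$ is not mentioned, it is the origin. We write $T(g):=Dg(0)-I$.

We say that {\it $\bP(\rho,\sigma;\theta,L)$ holds} if for every $y\in B_\rho$ there is a word $g$ of type $(\theta,L)$ such that $y\in g(B_\sigma)$. This notation is used only when $L\sigma\le1$.
\end{definition}

Both conditions become weaker when $\theta$ or $L$ increases.

\begin{lem}\label{calculus}
There is a constant $C_o=C_o(\alpha)\geq 1$ with the following properties.
\begin{enumerate}[label=\rm(\alph*),leftmargin=22pt]
\item If $g$ is of type $(\theta,L)$ at $x$ and $|y-x|\le\frac1{2L}$, then $g$ is of type $(\theta+(L|y-x|)^\alpha,2L)$ at $y$.
\item If $g$ is of type $(\theta,L)$ at $x$ and $\theta\le\frac14$, then $g^{-1}$ is of type $(2\theta,C_oL)$ at $g(x)$.
\item If $g_i$ is of type $(\theta_i,L)$ at $x_i$, with $x_{i+1}=g_i(x_i)$ and $\sum_{i=1}^n\theta_i\le\frac14$, then $g_n\cdots g_1$ is of type $(2\sum\theta_i,C_on^{1/\alpha}L)$ at $x_1$.
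\item Let $\sigma\le r$, $\theta,\theta'\le\frac1{20}$ and $(3Lr)^\alpha\le\theta'$. Then $\bP(\rho,r;\theta,L)$ and $\bP(r,\sigma;\theta',L)$ imply $\bP(\rho,\sigma;\theta+3\theta',C_oL)$.
\end{enumerate}
\end{lem}

\begin{proof}
Claim (a) is immediate. For (b), let $a=4^{-1/\alpha}/L$. On $B(x,a)$ we have $|Dg-I|\le\frac12$. Hence $g^{-1}$ maps $B(g(x),a/2)$ into $B(x,a)$, is $2$-Lipschitz there, and satisfies $|Dg^{-1}(y)-Dg^{-1}(z)|\le4(2L|y-z|)^\alpha$.

For (c), let $a=(4n)^{-1/\alpha}/L$. On $B(x_i,a)$ we have $|Dg_i|\le1+\theta_i+\frac1{4n}$, and the product of these bounds is less than $2$. So all the maps $g_i\cdots g_1$ are defined and $2$-Lipschitz on $B(x_1,a/2)$. By the chain rule, the differentials of $g_n\cdots g_1$ at two points $y,z$ of this ball differ by at most $2n(2L|y-z|)^\alpha$. At $x_1$ the differential differs from $I$ by at most $e^{\sum\theta_i}-1\le2\sum\theta_i$.

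For (d), write $y=g(z)$ and $z=g'(z')$ as in the two hypotheses. Then $|g'(0)|\le3r$, so $g$ is of type $(\theta+\theta',2L)$ at $g'(0)$. Thus $|T(gg')|\le(\theta+\theta')(1+\theta')+\theta'\le\theta+3\theta'$. The rest follows from (c), after enlarging $C_o$.
\end{proof}

\section{Abelian factors and the theorem with a fixed time step}\label{statements}

\subsection{Abelian factors}

\begin{definition}
An {\it abelian factor} of a system is a smooth closed $1$-form $\omega$, not identically zero, such that each function $\omega(X_i)$ is constant.
\end{definition}

The name refers to the fact that the flows act by translations on the local primitives of $\omega$. The proof of (b) below is Tischler's argument \cite{Ti}.

\begin{lem}\label{factor}
Let $\omega$ be an abelian factor of a transitive system.
\begin{enumerate}[label=\rm(\alph*),leftmargin=22pt]
\item The form $\omega$ vanishes nowhere, and it annihilates all iterated Lie brackets of the $X_i$ of length at least two.
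\item There are systems $(X'_i)$, arbitrarily $\cC^\infty$-close to $(X_i)$, each admitting a fibration $\varpi:\cM\to\bR/\bZ$ such that the functions $d\varpi(X'_i)$ are integer constants.
\end{enumerate}
\end{lem}

\begin{proof}
By Cartan's formula $\omega$ is $\cG$-invariant, hence it vanishes nowhere. The rest of (a) follows by induction from $\omega([Y,Z])=Y\omega(Z)-Z\omega(Y)$.

For (b), add to $\omega$ a small linear combination of closed forms representing a basis of $H^1(\cM,\bR)$, so as to get a nowhere vanishing closed form $\omega'$ with rational periods. Let $V$ be the metric dual of $\omega'/|\omega'|^2$, choose rational numbers $c_i$ close to $\omega(X_i)$ and set $X'_i:=X_i+(c_i-\omega'(X_i))V$. Then $\omega'(X'_i)=c_i$. If $q$ is a common denominator of the periods and of the $c_i$, then $q\omega'=d\varpi$ for a submersion $\varpi:\cM\to\bR/\bZ$. It is a fibration because $\cM$ is compact.
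\end{proof}

When there is no abelian factor, brackets of length two are enough to span the tangent spaces, provided one uses the larger family $\cY$.

\begin{lem}\label{brackets}
If a transitive system has no abelian factor, the brackets $[Y,Z]$ with $Y,Z\in\cY$ span every tangent space.
\end{lem}

\begin{proof}
Let $\cD'_x$ be the span of these brackets at $x$. The family $\cD'$ is $\cG$-invariant. For $Y\in\cY$ we have $\frac d{dt}(\Phi^{X_i}_t)_*Y=-[X_i,(\Phi^{X_i}_t)_*Y]$. Integrating and composing, we get
\begin{equation}\label{moduloD}
(g_*Y-Y)|_x\in\cD'_x\qquad\text{for all }g\in\cG,\ Y\in\cY,\ x\in\cM\ .
\end{equation}
Suppose that a non-zero covector $\omega_o$ at a point $x_o$ annihilates $\cD'_{x_o}$. For $x\in\cM$ choose $g\in\cG$ with $g(x)=x_o$ and set $\omega_x:=\omega_o\circ dg|_x$. This covector annihilates $\cD'_x$. By \eqref{moduloD}, $\omega_x(Y)=\omega_o(Y)$ for all $Y\in\cY$. Since $\cY$ spans the tangent spaces, $\omega_x$ does not depend on $g$ and $\omega$ is a smooth form, constant on each $Y\in\cY$. Finally $d\omega(Y,Z)=-\omega([Y,Z])=0$ for $Y,Z\in\cY$. So $\omega$ is an abelian factor.
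\end{proof}

\subsection{The statements}

\begin{theo}\label{main}
For a transitive system on a closed connected manifold $\cM$, the following conditions are equivalent.
\begin{enumerate}[label=\rm(\arabic*),leftmargin=22pt]
\item The system has no abelian factor.
\item There is $\delta_o>0$ such that every $(h,\delta_o)$-discretisation with $0<h\le\delta_o$ is minimal.
\item There is $\delta_o>0$ such that every $(h,\delta_o)$-discretisation with $0<h\le\delta_o$ is ergodic.
\end{enumerate}
They hold if the iterated Lie brackets of length at least two span the tangent space at some point. They also hold if $\cM$ does not fibre over the circle.
\end{theo}

The substance of the theorem is the following local result, which involves no vector fields. Its hypotheses concern a single scale $\sigma_o$, while its conclusion concerns all smaller ones. We denote by $(\mathbf e_i)$ the standard basis of $\bR^N$.

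\begin{theo}\label{local}
Given $N$, $\alpha$ and $\gamma\in(0,\frac12]$, there is $\Theta\in(0,\frac1{40}]$, and for each $\ell\in(0,1]$ there is $\sigma_o\in(0,1)$, with the following property. Let $\cF$ be a set of $\cC^1$ diffeomorphisms from $\{|x|<2\}$ onto open subsets of $\bR^N$ such that:
\begin{enumerate}[label=\rm(H\arabic*),leftmargin=30pt]
\item $|Df(y)-I|\le\Theta$ and $|Df(y)-Df(z)|\le|y-z|^\alpha$ for all $f\in\cF$ and all $y,z$;
\item the sets $f(B_{\sigma_o})$, $f\in\cF$, cover $B_1$;
\item for each $1\le i\le N$ there are $a_i,b_i\in\cF$ with $|a_i(0)|,|b_i(0)|\le\frac14$ and
$$|a_ib_i(0)-b_ia_i(0)-\ell\,\mathbf e_i|\le\Theta\ell\ .$$
\end{enumerate}
Then $\bP(1,\sigma;2\Theta,\sigma^{-\gamma})$ holds for every $\sigma\in(0,\sigma_o]$.
\end{theo}

\section{Proof of Theorem \ref{local}}\label{prooflocal}

We first prove a lemma on sums of vectors. In \S\ref{sectrefine} we use it to gain a fixed factor in accuracy, and in \S\ref{sectiterate} we iterate.

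\subsection{A lemma of Kronecker type}
Let $\dz{t}$ be the distance from $t\in\bR$ to the nearest integer. The proof below combines two classical devices: positive kernels, as in the proof of Kronecker's theorem by Bohr and Jessen \cite{BJ}, and maximal dissociated subsets \cite{TV}. What matters for us is that the number of summands grows more slowly than any power of $1/\eta$.

\begin{lem}\label{kronecker}
Let $d\ge1$, $R\ge1$ and $\zeta\in(0,\frac12)$, and let $\eta>0$ be sufficiently small in terms of these. For any set $S\subset\{v\in\bR^d:|v|\le R\}$ and any $w\in\bR^d$, at least one of the following holds:
\begin{enumerate}[label=\rm(\Alph*),leftmargin=25pt]
\item $w$ is within $\eta$ of a sum of at most $\log^6(1/\eta)$ vectors of $S\cup(-S)$, where repetitions and the empty sum are allowed;
\item there is $\chi\in\bR^d$ with $|\chi|\le\eta^{-2}$, $\dz{\chi\cdot w}\ge\frac16$ and $\dz{\chi\cdot v}\le\zeta$ for all $v\in S$.
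\end{enumerate}
\end{lem}

\begin{proof}
Let $\Lambda=\log(1/\eta)$. In this proof $C,c>0$ depend only on $d,R,\zeta$. Consider lists $v_1,\dots,v_m$ in $S$ whose $2^m$ subset sums have mutual distances greater than $\eta^3$. Comparing volumes gives $2^m\le(1+2mR\eta^{-3})^d$, hence $m\le C\Lambda$. Fix such a list of maximal length. By maximality, every $v\in S$ is within $\eta^3$ of a combination of the $v_i$ with coefficients in $\{-1,0,1\}$.

Let $n=\lceil\Lambda^4\rceil$ and let $\nu$ be the law of $\sum_{i\le m}\sum_{j\le n}\xi_{ij}v_i$, where the $\xi_{ij}$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Its Fourier transform is $\widehat\nu(\chi)=\prod_i\cos^{2n}(\pi\chi\cdot v_i)\in[0,1]$. Fix a smooth even function $\varphi\ge0$, supported in the unit ball, with $\widehat\varphi\ge0$ and $\varphi(0)=1$. Then
$$F(x):=\int\varphi\Big(\frac{x-y}\eta\Big)\,d\nu(y)=\int\cos(2\pi\chi\cdot x)\,d\mu(\chi)\ ,\qquad d\mu:=\widehat\nu(\chi)\,\eta^d\,\widehat\varphi(\eta\chi)\,d\chi\ .$$
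The measure $\mu$ is positive, with mass $F(0)=\max F$. The function $F$ has integral $\eta^d\int\varphi$ and is supported in a ball of radius $C\Lambda^5$. Therefore $F(0)\ge c\,\eta^d\Lambda^{-5d}$.

Suppose that (A) fails. Since $mn\le\Lambda^6$, we have $F(w)=0$. Hence the set where $\cos(2\pi\chi\cdot w)\le\frac12$, that is, where $\dz{\chi\cdot w}\ge\frac16$, has $\mu$-measure at least $F(0)/3$. By the rapid decay of $\widehat\varphi$, the set $\{|\chi|>\eta^{-2}\}$ has measure at most $C\eta^{d+1}$. The set where $\dz{\chi\cdot v_i}>\frac\zeta{2m}$ for some $i$ (empty if $m=0$) has measure at most $\exp(-n\zeta^2/4m^2)\le e^{-c\Lambda^2}$. For small $\eta$ these two bounds add up to less than $F(0)/3$. So some $\chi$ of the first set lies in neither of the other two. For this $\chi$ and any $v\in S$ we have $\dz{\chi\cdot v}\le\frac\zeta2+\eta\le\zeta$.
\end{proof}

\subsection{The refinement step}\label{sectrefine}

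\begin{prop}\label{refine}
Let $\beta>0$. Let $\kappa>0$ be sufficiently small in terms of $N,\alpha,\beta$, and set $\Theta:=\kappa^6$. For each $\ell\in(0,1]$ there is $s_o>0$ with the following property. Suppose that $\cF$ satisfies {\rm(H1)} and {\rm(H3)}, that
$$0<s\le s_o\ ,\qquad0<\sigma\le s^3\ ,\qquad1\le L\le s^{-1/2}\ ,\qquad s^{\alpha/4}\le\theta\le2\Theta\ ,$$
and that $\bP(1,s^3;2\Theta,L)$ and $\bP(s,\sigma;\theta,L)$ hold. Then $\bP(s^3,\kappa\sigma;\theta/8,\kappa^{-\beta/3}L)$ holds.
\end{prop}

\begin{proof}
The constants $C$ and those implied in $O(\cdot)$ depend only on $N$ and $\alpha$. So do the constants $2\le K_1\le K_2\le K_3$ below, which are chosen in this order. After them we choose a small $\zeta>0$, then $\kappa$, and finally $s_o$. We set
$$\eta:=\kappa^2\ ,\qquad k:=\log^6(1/\eta)\ ,\qquad t:=s/100\ ,$$
so that $\Theta=\eta^3$. We may assume that $s^3\le\Theta t$ and $t\le\Theta\ell$.

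Since $Ls\le s^{1/2}$ and $(Ls)^\alpha\le\theta^2$, Lemma \ref{calculus} has the following consequence, which we use without further mention. If $g$ is of type $(O(\Theta),O(L))$ and $|g(0)|\le2s$, then $g$ and $g^{-1}$ are of type $(O(|T(g)|+\theta^2),O(L))$ at each point of $B_{2s}$, and
\begin{equation}\label{affine}
D(g^{\pm1})=(I+T(g))^{\pm1}+O(\theta^2)\qquad\text{on }B_{2s}\ .
\end{equation}
The same lemma allows us to choose $K_1$ so that:
\begin{itemize}[leftmargin=25pt]
\item[$(*)$] if $G,G'$ are of type $(2\Theta,L)$, $f\in\cF\cup\{\Id\}$, $|G(0)|\le\frac54$ and $|fG(0)-G'(0)|\le s$, then $G'^{-1}fG$ is of type $(K_1\Theta,K_1L)$.
\end{itemize}

We call {\it address} of a point $y\in B_s$ a pair $(g,z)$, where $g$ is of type $(3\theta,K_2L)$, $z\in B_{3\sigma}$ and $g(z)=y$. By hypothesis each $y\in B_s$ has a {\it good address}, meaning one with $g$ of type $(\theta,L)$ and $z\in B_\sigma$. We call {\it loop} a word $\lambda$ of type $(7\theta,K_3L)$ with $|\lambda(0)|\le7\sigma$. To addresses and loops we associate the vectors
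$$W(g,z):=\Big(\frac z\sigma,-\frac{T(g)}\theta\Big)\ ,\qquad V(\lambda):=\Big(\frac{\lambda(0)}\sigma,\frac{T(\lambda)}\theta\Big)\qquad\text{in }\bR^{N+N^2}\ .$$

Fix $y_o\in B_{s^3}$, with good address $(g_o,z_o)$. Apply Lemma \ref{kronecker} to $w=W(g_o,z_o)$ and to the set $S$ of all the vectors $V(\lambda)$, which is bounded in terms of $N$. We show that (A) gives the required word and that (B) is impossible.

\smallskip
{\it Step 1. Alternative {\rm(A)}.} If $\lambda_j$ is a loop, then for $x\in B_s$
$$\lambda_j^{\pm1}(x)=x\pm\lambda_j(0)+O\big(\theta(|x|+\sigma)\big)\ ,\qquad D(\lambda_j^{\pm1})(x)=I\pm T(\lambda_j)+O(\theta^2)\ .$$
Consider a product $\lambda=\lambda_n^{\pm1}\cdots\lambda_1^{\pm1}$ of $n\le k$ loops or inverses of loops. As $k^2\theta\le\eta$, the successive images of the origin stay in $B_{Ck\sigma}\subset B_s$. So $\lambda$ is of type $(Ck\theta,Ck^{1/\alpha}L)$ and $V(\lambda)=\sum_j\pm V(\lambda_j)+O(k^2\theta)$. If (A) holds, we can therefore choose $\lambda$ with
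$$\lambda(0)=z_o+O(\eta\sigma)\ ,\qquad T(\lambda)=-T(g_o)+O(\eta\theta)\ .$$
By Lemma \ref{calculus}(b), $z_o=\lambda(z')$ with $|z'|\le C\eta\sigma$. Then $y_o=g_o\lambda(z')$, and $g_o\lambda$ is of type $(C\eta\theta,Ck^{1/\alpha}L)$. For small $\kappa$ we have $C\eta\le\kappa\le\frac18$ and $Ck^{1/\alpha}\le\kappa^{-\beta/3}$. Hence $g_o\lambda$ is the required word.

From now on we assume that $\chi$ is as in (B) and we look for a contradiction. Note that $|\chi|\Theta\le\eta$. Thus the product of $\chi$ with a vector which is $O(\Theta)$ has absolute value at most $\zeta$.

\smallskip
{\it Step 2. A phase function.} Let $(g,z)$ and $(g',z')$ be addresses of the same point. The word $\lambda=g^{-1}g'$ maps $z'$ to $z$, so
$$T(\lambda)=T(g')-T(g)+O(\theta^2)\ ,\qquad\lambda(0)=z-z'+O(\theta\sigma)\ .$$
If $K_3$ is large in terms of $K_2$, then $\lambda$ is a loop, and $V(\lambda)=W(g,z)-W(g',z')+O(\theta)$. It follows that
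\begin{equation}\label{twoaddresses}
\dz{\chi\cdot W(g,z)-\chi\cdot W(g',z')}\le2\zeta\ .
\end{equation}
Cover $B_s$ by finitely many open sets $g_j(\{|z|<2\sigma\})$, with $g_j$ of type $(\theta,L)$. Take a subordinate partition of unity $(\phi_j)$ and set
$$U(y):=\sum_j\phi_j(y)\exp\big(2\pi\sqrt{-1}\;\chi\cdot W(g_j,g_j^{-1}(y))\big)\ ,\qquad y\in B_s\ .$$
By \eqref{twoaddresses}, for any address $(g,z)$ of $y$, all the exponentials occurring in $U(y)$ lie in the arc of half-width $4\pi\zeta$ centred at the angle $2\pi\chi\cdot W(g,z)$. So $U(y)\ne0$ and its argument lies in the same arc. Let $2\pi u$ be a continuous determination of the argument of $U$ on the ball $B_s$. Then
\begin{equation}\label{phase}
\dz{u(y)-\chi\cdot W(g,z)}\le2\zeta\qquad\text{for every address }(g,z)\text{ of }y\ .
\end{equation}
Since $(\Id,0)$ is an address of $0$, we may assume that $|u(0)|\le2\zeta$. By (B),
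\begin{equation}\label{large}
|u(y_o)|\ge\tfrac16-2\zeta\ .
\end{equation}

\smallskip
{\it Step 3. Invariance up to constants.} We claim that, for all $y\in B_{s/4}$,
\begin{align}
|u(A(y))-u(A(0))-u(y)|&\le7\zeta&&\text{if $A$ is of type $(K_1\Theta,K_1L)$, $|A(0)|\le\tfrac s4$}\ ,\label{inv}\\
|u(y+z_1)-u(z_1)-u(y)|&\le7\zeta&&\text{if }z_1\in B_\sigma\ .\label{shift}
\end{align}
For \eqref{inv}, let $(g_1,z_1)$ and $(g,z)$ be good addresses of $A(0)$ and of $y$. The word $A':=g_1^{-1}A$ is of type $(O(\Theta),O(L))$ and maps $0$ to $z_1$. Set
$$\wt g:=g_1A'gA'^{-1}\ ,\qquad\wt z:=A'(z)=z_1+z+O(\Theta\sigma)\ .$$
Then $\wt g(\wt z)=A(y)\in B_s$. Writing $Q:=DA'(0)=I+O(\Theta)$, we get from \eqref{affine}
$$T(\wt g)=T(g_1)+Q\,T(g)\,Q^{-1}+O(\theta^2)=T(g_1)+T(g)+O(\Theta\theta)\ .$$
If $K_2$ is large in terms of $K_1$, the pair $(\wt g,\wt z)$ is therefore an address of $A(y)$, and
$$W(\wt g,\wt z)=W(g_1,z_1)+W(g,z)+O(\Theta)\ .$$
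By \eqref{phase}, the number $u(A(y))-u(A(0))-u(y)$ is within $7\zeta$ of an integer. It depends continuously on $y$ and equals $-u(0)$ at $y=0$. So this integer is $0$, and \eqref{inv} follows.

For \eqref{shift}, note that $(\Id,z_1)$ is an address of $z_1$ and that $y+z_1$ has an address $(g,\wt z)$ with $\wt z=z+z_1+O(\theta\sigma)$. The same argument applies.

\smallskip
{\it Step 4. Approximate linearity.} Let $x\in B_{s/5}$ have the good address $(g,z)$, and set $\tau_x(v):=g(z+v)$ for $v\in B_t$. Apply \eqref{inv} with $A=g$ at the points $z+v$ and $z$, and use \eqref{shift}. This gives
\begin{equation}\label{add}
u(\tau_x(v))=u(x)+u(v)+O(\zeta)\ ,\qquad\text{while}\qquad\tau_x(v)=x+v+O(\theta|v|)\ .
\end{equation}
Let $\mathbf m:=\max_{B_t}|u|$. For $0<|v|\le t/2$, define $x_0=0$ and $x_{j+1}=\tau_{x_j}(v)$ for $0\le j<n:=\lfloor t/(2|v|)\rfloor$. These points lie in $B_t$, and $u(x_n)=n\,(u(v)+O(\zeta))$. Since $n\ge t/(4|v|)$, we obtain
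\begin{equation}\label{growth}
|u(v)|\le4\,\mathbf m\,\frac{|v|}t+C\zeta\qquad\text{for all }v\in B_t\ ,
\end{equation}
the cases $v=0$ and $|v|>t/2$ being trivial.

If $x\in B_{s/5}$ and $|x'-x|\le t/2$, then $x'=\tau_x(v)$ with $|v|\le2|x'-x|$. So \eqref{add} and \eqref{growth} give $|u(x')-u(x)|\le8\mathbf m|x'-x|/t+C\zeta$. Setting $\mathsf E:=\Theta\mathbf m+1$ and using \eqref{add} once more, we conclude that
\begin{align}
u(x')&=u(x)+O(\mathsf E)&&\text{if }x\in B_{s/5}\text{ and }x'=x+O(\Theta t)\ ,\label{cont}\\
u(x+v)&=u(x)+u(v)+O(\mathsf E)&&\text{if }x,v\in B_t\ .\label{lin}
\end{align}

\smallskip
{\it Step 5. A discrete $1$-form on $B_1$.} For each $y\in B_1$ choose $G_y$ of type $(2\Theta,L)$ with $y\in G_y(B_{s^3})$. The inverse of $G_y$ is defined on $B(y,s)$ and its differential there is $I+O(\Theta)$. We call two points $y,y'\in B_1$ {\it neighbours} if $|y-y'|\le4t$, and for such points we set
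$$c(y,y'):=u(G_y^{-1}(y'))-u(G_y^{-1}(y))\ .$$
Since $G_y^{-1}(y')=y'-y+O(\Theta t)$ and $G_y^{-1}(y)=O(\Theta t)$, \eqref{cont} gives
\begin{equation}\label{cvalue}
c(y,y')=u(y'-y)+O(\mathsf E)\ .
\end{equation}
Now let $f\in\cF\cup\{\Id\}$ and $x\in B_1$ with $|f(y)-x|\le4t$. By $(*)$, the word $A=G_x^{-1}fG_y$ is of type $(K_1\Theta,K_1L)$, and $|A(0)|\le5t$. Applying \eqref{inv} at the points $G_y^{-1}(y)$ and $G_y^{-1}(y')$ of $B_{5t}$, we get
$$c(y,y')=u(G_x^{-1}f(y'))-u(G_x^{-1}f(y))+O(1)\ .$$
The choices $f=\Id$ and $x=f(y)$ give, respectively,
\begin{align}
c(x,y)+c(y,y')&=c(x,y')+O(1)\ ,\label{closed}\\
c(f(y),f(y'))&=c(y,y')+O(1)\qquad(f\in\cF)\ ,\label{cinv}
\end{align}
whenever all the pairs involved are neighbours. We stress that these errors do not depend on $\mathbf m$. As $c(x,x)=0$, \eqref{closed} also gives $c(x,y)+c(y,x)=O(1)$.

Let $q:=\lceil1/t\rceil$. If $y_0,y_1,\dots,y_J=y_0$ is a closed chain in $B_1$ with steps of length at most $2t$, then
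\begin{equation}\label{stokes}
\sum_{j=0}^{J-1}c(y_j,y_{j+1})=O(Jq)\ .
\end{equation}
Indeed, the points $\frac lq\,y_j$, $0\le l\le q$, divide the cone over the chain into $Jq$ quadrilaterals of diameter at most $3t$. By \eqref{closed}, the sum of $c$ around each of them is $O(1)$. When these sums are added, each interior edge cancels up to $O(1)$.

\smallskip
{\it Step 6. The commutators.} Fix $1\le i\le N$ and $0<\rho\le t$, and write $a=a_i$, $b=b_i$. Set $n:=\lceil\ell/\rho\rceil$ and $v:=\frac1n(ab(0)-ba(0))$. Since $0\le\rho-\ell/n\le t^2/\ell\le\Theta t$, (H3) gives $v=\rho\,\mathbf e_i+O(\Theta t)$.

Let $P_a$ and $P_b$ be the chains obtained by dividing the segments from $0$ to $a(0)$ and from $0$ to $b(0)$ into $q$ equal parts. Consider the closed chain in $B_1$ which follows $P_b$, then $b(P_a)$, then goes from $ba(0)$ to $ab(0)$ in $n$ steps equal to $v$, and finally follows $a(P_b)$ and $P_a$ backwards. By \eqref{cinv}, the contributions of $P_b$ and $a(P_b)$ cancel up to $O(q)$, and so do those of $b(P_a)$ and $P_a$. Hence \eqref{cvalue} and \eqref{stokes} give
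$$n\,u(v)=O\big(n\mathsf E+(n+q)q\big)\ .$$
Since $n\ge\ell/t$ and $q\le2/t$, we obtain with the help of \eqref{cont}
$$|u(\rho\,\mathbf e_i)|\le C\Big(\Theta\mathbf m+\frac1{t\ell}\Big)\ .$$
By \eqref{lin}, a bound of the same form holds for $-t\le\rho\le0$ and then, adding one coordinate at a time, at every point of $B_t$. Thus $\mathbf m\le C\Theta\mathbf m+C/(t\ell)$. For small $\kappa$ this means that $\mathbf m\le C/(t\ell)$. Since $|y_o|\le s^3$, \eqref{growth} now yields
$$|u(y_o)|\le C\frac s\ell+C\zeta\ .$$
If $\zeta$ and $s_o$ are small enough, this contradicts \eqref{large}.
\end{proof}

\subsection{Proof of Theorem \ref{local}}\label{sectiterate}
Let $\beta:=\gamma/9\le\frac1{18}$. Choose $\kappa$ as in Proposition \ref{refine}, so small that $\Theta=\kappa^6\le\frac1{40}$ and $C_o\le\kappa^{-\beta/3}$. Given $\ell$, let $r_0\le s_o$ be a positive integer power of $\kappa$ and set
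$$r_j:=r_0^{3^j}\ ,\qquad\theta_j:=4^{-j}\Theta\ ,\qquad\Theta_j:=\Theta+3(\theta_1+\dots+\theta_j)\le2\Theta\ ,\qquad L_j:=r_{j+1}^{-\beta}\ .$$
We take $r_0$ so small that $(3r_j)^{\alpha/4}\le\theta_{j+1}$ for all $j\ge0$, and we set $\sigma_o:=r_1$. We claim that for every $j\ge0$
\begin{equation}\label{stage}
\bP(r_j,r_{j+1};\theta_j,L_j)\qquad\text{and}\qquad\bP(1,r_{j+1};\Theta_j,L_j)\qquad\text{hold.}
\end{equation}
For $j=0$ this follows from (H1) and (H2). Assume it for some $j$. Write $s=r_j$ and $r=r_{j+1}=s^3$, and let $m\ge1$ be the integer with $\kappa^m=r^2$. All the values of $L$ occurring below are at most
$$\kappa^{-m\beta}L_j=L_{j+1}=s^{-9\beta}\le s^{-1/2}\ .$$
Together with the choice of $r_0$, this ensures the numerical hypotheses of Lemma \ref{calculus}(d) and of Proposition \ref{refine}. We show by induction on $n$ that
\begin{equation}\label{inner}
\bP(r,\kappa^nr;\theta_{j+1},\kappa^{-2n\beta/3}L_j)\qquad\text{holds for }0\le n\le m\ .
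\end{equation}
For $n=0$ the identity word suffices. Suppose that \eqref{inner} holds for some $n<m$. By Lemma \ref{calculus}(d) and the first half of \eqref{stage}, we get $\bP(s,\kappa^nr;2\theta_j,\kappa^{-(2n+1)\beta/3}L_j)$. By the second half of \eqref{stage}, Proposition \ref{refine} applies with $\theta=2\theta_j$, and it gives \eqref{inner} for $n+1$.

Since $\kappa^mr=r_{j+2}$, the case $n=m$ of \eqref{inner} implies the first half of \eqref{stage} for $j+1$. Combining that same case with $\bP(1,r;\Theta_j,L_j)$, by Lemma \ref{calculus}(d), we get the second half. This proves the claim.

Finally, given $\sigma\le\sigma_o$, choose $j\ge0$ with $r_{j+2}<\sigma\le r_{j+1}$. Then $L_{j+1}=r_{j+1}^{-3\beta}\le\sigma^{-\gamma}$, and the theorem follows from \eqref{stage} for $j+1$. \qed

\section{Proof of Theorem \ref{main}}\label{proofmain}

\subsection{Two lemmas on approximations of flows}

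\begin{lem}\label{finite}
Consider a transitive system without abelian factors, and let $\gamma\in(0,\frac12]$. There are a finite set $\cE\subset\cG$ and constants $\delta_1,C_1>0$ with the following property. For each $g\in\cE$ let $\wt g$ be a $\cC^{1,\alpha}$ diffeomorphism with $\|\wt g-g\|_{\cC^{1,\alpha}}\le\delta_1$. Then the tuple $(\wt g)_{g\in\cE}$ is minimal and ergodic. Moreover, for all $x,y\in\cM$ and $\ve\in(0,1]$, some composition of at most $C_1\ve^{-\gamma}$ maps $\wt g^{\pm1}$ sends $x$ to within $\ve$ of $y$.
\end{lem}

\begin{proof}
Let $\Theta$ be given by Theorem \ref{local} and fix $x_o\in\cM$. By Lemma \ref{brackets} there are $Y_i,Z_i\in\cY$, $1\le i\le N$, and coordinates centred at $x_o$ in which $[Z_i,Y_i]|_0=\mathbf e_i$. The elements $a_i:=\Phi^{Y_i}_t$ and $b_i:=\Phi^{Z_i}_t$ of $\cG$ then satisfy
$$a_ib_i(0)-b_ia_i(0)=t^2\mathbf e_i+O(t^3)\ .$$
Choose also $U_1,\dots,U_N\in\cY$ which are linearly independent at $x_o$. By the Inverse Function Theorem, for $y$ near $0$ there are elements $g_y=\Phi^{U_1}_{t_1(y)}\cdots\Phi^{U_N}_{t_N(y)}$ of $\cG$, depending smoothly on $y$, with $g_y(0)=y$ and $g_0=\Id$.

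Now dilate the coordinates by a factor $1/\rho$. From here on all balls $B_r$ refer to the new coordinates. If $\rho$ is small, the maps $g_y$, $y\in B_1$, satisfy (H1) with both bounds halved. If $t>0$ is then chosen small, the maps $a_i,b_i$ satisfy (H1) and (H3) with all bounds halved and with $\ell=t^2/\rho\le1$. Let $\sigma_o$ correspond to this $\ell$. We let $\cE$ consist of
\begin{itemize}[leftmargin=20pt]
\item the maps $a_i,b_i$, and the maps $g_y$ with $y$ in a finite $\frac{\sigma_o}4$-dense subset of $B_1$;
\item finitely many $k_j\in\cG$ such that the sets $k_j(B_{1/2})$ cover $\cM$.
\end{itemize}
Let $\cF$ be the set of the restrictions to $\{|x|<2\}$ of the perturbations of the maps of the first kind. If $\delta_1$ is small, $\cF$ satisfies (H1) and (H3). It also satisfies (H2), because (H1) implies $f(B_{\sigma_o})\supset B(f(0),\sigma_o/2)$. Moreover the sets $\wt k_j(B_1)$ cover $\cM$.

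Let $\Gamma$ be the group generated by the maps $\wt g$. Each word in $\cF$ is a restriction of the corresponding element of $\Gamma$. For small $\sigma$, a word $g$ of type $(2\Theta,\sigma^{-\gamma})$ satisfies $|Dg-I|\le2\Theta+\sigma^{\alpha/2}\le\frac12$ on $B_\sigma$. Composing the words given by Theorem \ref{local} with the maps $\wt k_j$, we obtain a constant $C$ with the following property. For all $x\in\cM$ and $\sigma\le1/C$ there is $H_x\in\Gamma$, of length at most $1+\sigma^{-\gamma}$, such that
$$x\in H_x(B_\sigma)\qquad\text{and}\qquad H_x\text{ is $C$-bi-Lipschitz on }B_\sigma\ .$$
Both $y$ and $H_yH_x^{-1}(x)$ lie in $H_y(B_\sigma)$, so their distance is at most $2C\sigma$. This proves minimality and the bound on the length.

Ergodicity follows by the usual argument with density points, as in \cite{BFMS,FNR}. Let $\Omega$ be a $\Gamma$-invariant measurable set and let $x$ be a density point of $\Omega$. The map $H_x$ sends $B_\sigma\setminus\Omega$ into the set of points outside $\Omega$ which are within $2C\sigma$ of $x$. Hence $B_\sigma\setminus\Omega$ has measure $o(\sigma^N)$ as $\sigma\to0$. If $\cM\setminus\Omega$ also had a density point, the same would be true of $B_\sigma\cap\Omega$, which is absurd.
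\end{proof}

\begin{lem}\label{approx}
For each $g\in\cG$ there is $C_g$ such that, for every $(h,\delta)$-discretisation $(f_i)$ with $h,\delta\le1/C_g$, some composition $\wt g$ of at most $C_g/h$ maps $f_i^{\pm1}$ satisfies $\|\wt g-g\|_{\cC^{1,\alpha}}\le C_g(h+\delta)$.
\end{lem}

\begin{proof}
Write $[\psi]:=\|\psi-\Id\|_{\cC^{1,\alpha}}$. The chain rule in charts gives
\begin{equation}\label{near}
[\psi^{-1}]\le C[\psi]\ ,\qquad[G^{-1}\psi G]\le C[\psi]\ ,\qquad[\psi_1\cdots\psi_n]\le C\sum_j[\psi_j]\ ,
\end{equation}
provided the right hand sides are small and $G^{\pm1}$ range over a $\cC^3$-bounded set. In the last inequality $C$ does not depend on $n$. This follows from the identity $\psi_1\cdots\psi_n-\Id=\sum_j(\psi_j-\Id)\circ\psi_{j+1}\cdots\psi_n$, since by induction the partial products stay within distance $1$ of the identity.

Write $g$ as a product of flows $\Phi^{X_i}_t$, and define $\wt g$ by replacing each of them with $f_i^{\lfloor t/h\rfloor}$. Moving all the errors to the right, we get $\wt g=g_h\,\psi'_1\cdots\psi'_n$ with $n=O(1/h)$. Here $g_h$ is the original product with the times $h\lfloor t/h\rfloor$, and each $\psi'_j$ is a conjugate of some $\psi_i^{\pm1}$ by a partial product of $g_h$. We have $\|g_h-g\|_{\cC^2}=O(h)$ and, by \eqref{near}, $[\psi'_1\cdots\psi'_n]=O(\delta)$.
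\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{conclusion}
Assume (1), and let $\cE$ and $\delta_1$ be given by Lemma \ref{finite}. By Lemma \ref{approx}, if $\delta_o$ is small and $h\le\delta_o$, the group generated by any $(h,\delta_o)$-discretisation contains a $\delta_1$-approximation of each element of $\cE$. So (2) and (3) hold.

Conversely, suppose that there is an abelian factor and let $\delta_o>0$. Take $(X'_i)$ and $\varpi$ as in Lemma \ref{factor}(b), and an integer $n\ge1/\delta_o$. If $(X'_i)$ is close enough to $(X_i)$, the maps $\Phi^{X'_i}_{1/n}$ form a $(\frac1n,\delta_o)$-discretisation of $(X_i)$. They all preserve the non-constant smooth function $\cos(2\pi n\varpi)$. So both (2) and (3) fail.

The last two assertions of the theorem follow from Lemma \ref{factor}. \qed

\section{Some corollaries of the proof}\label{corollaries}

The first corollary bounds the cost of a prescribed accuracy. For the exact flows it says that a total time $C\ve^{-\gamma}$ is enough.

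\begin{cor}\label{steps}
Consider a transitive system without abelian factors on a closed connected manifold, and let $\gamma>0$. There are $\delta_o,C>0$, depending on the system, $\alpha$ and $\gamma$, such that the following holds for every $(h,\delta_o)$-discretisation $(f_i)$ with $h\le\delta_o$. For all $x,y\in\cM$ and $\ve\in(0,1]$, some composition of at most $Ch^{-1}\ve^{-\gamma}$ maps $f_i^{\pm1}$ sends $x$ to within $\ve$ of $y$.
\end{cor}

\begin{proof}
We may assume $\gamma\le\frac12$. Argue as in \S\ref{conclusion} and multiply the bounds on the lengths given by Lemmas \ref{finite} and \ref{approx}.
\end{proof}

If a volume is preserved, one can do without the inverses, at the price of a null set of initial points. This covers systems with a drift and finitely many control values.

\begin{cor}\label{forward}
Let $(f_i)$ be a discretisation as in Theorem \ref{main}{\rm(3)}, and assume that the $f_i$ preserve a probability measure $\operatorname{vol}$ with smooth positive density. Choose indices $i_1,i_2,\dots$ independently and uniformly in $\{1,\dots,p\}$. Then, for almost every $x$, the sequence $f_{i_n}\circ\dots\circ f_{i_1}(x)$ is almost surely equidistributed with respect to $\operatorname{vol}$. In particular it is dense.
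\end{cor}

\begin{proof}
By Kakutani's theorem (\cite{Ka}; see also \cite[Prop.~2.4]{DD}), the skew product of the $f_i$ over the Bernoulli shift is ergodic as soon as no set of intermediate measure is invariant modulo null sets under all the $f_i$. The $f_i$ generate a countable group, so such a set would differ by a null set from an invariant one. This is excluded by (3). Now apply Birkhoff's theorem to a countable dense set of continuous functions.
\end{proof}

Lemma \ref{finite} does not require the generators to be close to the identity, and this gives one more consequence.

\begin{cor}\label{lie}
Let a connected Lie group $G$ act smoothly on a closed manifold $\cM$, and assume that $[G,G]$ acts transitively. If $R_1,\dots,R_m$ generate a dense subgroup of $G$, then every tuple of diffeomorphisms sufficiently $\cC^{1,\alpha}$-close to $(R_1,\dots,R_m)$ is minimal and ergodic.
\end{cor}

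\begin{proof}
A basis of the Lie algebra of $G$ defines a transitive system whose brackets of length two span the tangent spaces. By Lemma \ref{factor}(a), it has no abelian factor. Each element of the set $\cE$ of Lemma \ref{finite} is within $\delta_1/2$ of a composition of the $R_j^{\pm1}$. By \eqref{near}, it is within $\delta_1$ of the same composition of any sufficiently close tuple.
\end{proof}

For rotations of the sphere $S^N$, $N\ge2$, and smooth volume preserving perturbations, the ergodicity in Corollary \ref{lie} is due to \cite{DK} for even $N$ and to \cite{DDZ} in general. Here $G$ need not be compact and no volume need be preserved.

\begin{rem}
Let the $X_i$ be complete vector fields on a connected manifold, not necessarily compact, forming a transitive system without abelian factors. Then for each compact set $K$ there is $h_o>0$ such that, for $0<h\le h_o$, the orbit of any point of $K$ under the group generated by the maps $\Phi^{X_i}_h$ has closure containing $K$. Indeed, Lemma \ref{brackets} does not use compactness. In the proof of Lemma \ref{finite} it is enough that the sets $k_j(B_{1/2})$ cover $K$ and that $\wt g$ is close to $g$ on $B_2$. Such maps $\wt g$ are obtained by rounding the flow times to multiples of $h$.
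\end{rem}

\begin{example}
Let $\Sigma$ be a closed connected oriented Riemannian surface, with Gaussian curvature $K_\Sigma$. Consider a vehicle on $\Sigma$ which accepts two commands and their inverses: {\it advance by a length $h$ along the geodesic} and {\it turn by an angle $h$}. Its states form the unit tangent bundle $\cM$ of $\Sigma$. The commands are the time-$h$ maps of the geodesic field $X$ and of the field $V$ which rotates the fibres. With $H:=[V,X]$, the fields $X,V,H$ form a frame and
$$[V,H]=-X\ ,\qquad[X,H]=K_\Sigma V\ .$$
So the system is bracket generating, and the brackets of length at least two span the tangent space wherever $K_\Sigma\ne0$.

By Theorem \ref{main}, {\it if the metric is not flat, then for every sufficiently small $h$ the vehicle can get arbitrarily close to any position and heading, from any initial state}. One region of non-zero curvature is enough, however small it is. Both commands preserve the Liouville measure. So, by Corollary \ref{forward}, from almost every initial state a random sequence of the two commands, without inverses, almost surely gives an equidistributed trajectory. On a flat torus, on the contrary, the differential of the heading angle is an abelian factor, and only finitely many headings can be reached when $h/\pi$ is rational.
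\end{example}

We conclude with two questions that our results leave open. When there is an abelian factor, Theorem \ref{main} says that minimality is not stable, but it does not decide for which $h$ the unperturbed time-$h$ maps are minimal. We also do not know whether, in the setting of Corollary \ref{forward}, compositions without inverses give a dense reachable set from every initial point.

\end{document}
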